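# Graphical Equilibria from Local Price Floors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Kakade, Kearns and Ortiz that graphical economies have equilibria, under their original assumptions. The proof has two ingredients: (1) a *local price floor*, which requires every price a consumer sees to be at least a small fraction of her wealth; and (2) a single exchange of goods, which shows that the floor does not bind. Kakutani's fixed point theorem is the only result we import. Prices and wealths are positive throughout, so quasi-equilibria are never needed.

## 1 Introduction

Since the work of Arrow and Debreu [1954], proofs that markets have equilibria have had to contend with the consumer whose endowment is worth nothing. Her demand can jump when prices move slightly, which obstructs fixed point arguments. The classical remedy is to endow everyone with some of every good, so that a single positive price makes every wealth positive.

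That remedy fails on a network. In the *graphical economies* of Kakade et al. [2004], each consumer sells at her own prices and buys only from her neighbors. All of her prices may vanish while prices elsewhere stay positive. Kakade et al. showed that equilibria exist nonetheless. They invoke the theorem of Debreu [1962] to obtain a *quasi-equilibrium*, in which consumers without wealth need not optimize, and then show that no such consumers occur.

Here we exclude zero wealth before taking a fixed point. The idea is that a consumer with a bounded bundle will gladly give up a tiny fraction $\eta$ of it for a whole extra unit of any good. If she is optimizing, every good on sale to her must therefore cost more than $\eta$ times her wealth. These inequalities are *linear* in the prices, so we can use them to define the domain of the fixed point argument. They keep all prices positive, and at the fixed point they hold strictly, which forces the markets to clear.

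The resulting proof has the following features:

- It establishes the full theorem, with exact local clearance, on any graph and without strict convexity or smoothness of preferences.
- It replaces Debreu's theorem, and the subsequent passage from quasi-equilibrium to equilibrium, by one application of Kakutani's theorem whose fixed point is already an equilibrium.
- Consumers always optimize over their entire budget sets. There is no truncation to undo, no sequence of approximating economies, and no study of demand as prices approach zero.

## 2 A Brief History of the Existence Proof

We know of two earlier proofs for graphical economies. The first is the one just described. The second is due to Andrade et al. [2021], who treat a more general model with resale. It also begins with a quasi-equilibrium, obtained from Maxfield [1997], and then shows that all consumers are rational. In both, the fixed point argument and its difficulties at zero wealth lie inside a cited theorem.

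Our outline comes from the classical, non-graphical literature. The "price player" appears in Arrow and Debreu [1954], whose second theorem also uses price floors that turn out to be slack. Lemma 2 below is the standard fixed point step associated with Gale [1955], Nikaido [1956] and Debreu [1956], the last of whom works with a cone of prices.

The closest argument is that of Neuefeind [1980], in the form given by Tonin [2018]. There one takes a fixed point among normalized prices that are all at least $\varepsilon$, compares it with uniform prices, and deduces that it is interior. We follow that outline. However, the number $\varepsilon$ is extracted from an assumed *boundary condition*, namely that excess demand explodes as prices approach the boundary of the simplex. In a graphical economy, verifying this condition means once again handling consumers whose wealth tends to zero. Yuhjtman [2023] relates such a condition to graph connectivity for single-valued supply functions.

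What we add is a floor tied to the buyer's wealth, which makes the boundary condition unnecessary. It has two antecedents. The wealth propagation lemmas of Kakade et al. [2004] compare neighbors at a (quasi-)equilibrium already known to exist, whereas we build such a comparison into the price domain. And controlling prices by a uniformly profitable exchange is in the spirit of the properness condition of Mas-Colell [1986].

## 3 Graphical Economies

There are $k$ goods and $n$ consumers, who form the vertices of an undirected graph $G$. The set $N(i)$ consists of $i$ and her neighbors. Consumer $i$ has an *endowment* $\boldsymbol e^i\in\mathbb R^k_+$ and a *utility function* $u_i:\mathbb R^k_+\to\mathbb R_+$.

A price vector $P=(p^j_h)\in\mathbb R^{nk}_+$ lists the price of each good $h$ at each seller $j$. The *wealth* of $i$ is $w^i(P)=\boldsymbol p^i\cdot\boldsymbol e^i$.

A *plan* for $i$ is a vector $X^i=(\boldsymbol x^{i1},\dots,\boldsymbol x^{in})\in\mathbb R^{nk}_+$, where $\boldsymbol x^{ij}$ is what she buys from $j$, and $\boldsymbol x^{ij}=\boldsymbol 0$ unless $j\in N(i)$. The plan yields the *bundle* $\boldsymbol x^i=\sum_j\boldsymbol x^{ij}$, and we write $u_i(X^i)$ for $u_i(\boldsymbol x^i)$. It is *affordable* at $P$ if $P\cdot X^i\le w^i(P)$.

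We write $E=\sum_{i,h}e^i_h$ for the total quantity of goods, $\boldsymbol\delta_h\in\mathbb R^k$ for one unit of good $h$, and $\mathbf 1\in\mathbb R^{nk}$ for the vector of ones.

## 4 Graphical Equilibria

An affordable plan is *optimal* if no affordable plan has higher utility. Given a plan for each consumer, the *excess demand* is

$$Z=\sum_i X^i-(\boldsymbol e^1,\dots,\boldsymbol e^n)\in\mathbb R^{nk}.$$

A *graphical equilibrium* consists of prices $P$ and plans optimal at $P$ for which $Z=0$, so that each consumer sells exactly her endowment. The hypotheses are those of Kakade et al. [2004].

**Assumption I:** Each $u_i$ is continuous and strictly increasing in every good. Moreover, $u_i(\boldsymbol x')>u_i(\boldsymbol x)$ implies $u_i(\alpha\boldsymbol x'+(1-\alpha)\boldsymbol x)>u_i(\boldsymbol x)$ whenever $0<\alpha<1$.

**Assumption II:** Every $e^i_h$ is positive.

**Theorem 1.** *(Existence; Kakade et al. [2004]) Under Assumptions I and II, every graphical economy has a graphical equilibrium.*

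We use three elementary consequences of Assumption I.

1. *If all plans are optimal at $P$, then $P\cdot Z=0$.* Unspent money could buy more of some good, so $P\cdot X^i=w^i(P)$ for each $i$. Now sum over $i$.

2. *If $u_i(\boldsymbol x')\ge u_i(\boldsymbol x)$ and $0<\alpha<1$, then $u_i(\alpha\boldsymbol x'+(1-\alpha)\boldsymbol x)\ge u_i(\boldsymbol x)$.* Apply Assumption I to $\boldsymbol x'+t\boldsymbol\delta_1$ and $\boldsymbol x$, and let $t\downarrow0$.

3. *For every sufficiently small $\eta>0$,*
$$u_i\big((1-\eta)\boldsymbol x+\boldsymbol\delta_h\big)>u_i(\boldsymbol x)\qquad\text{for all } i,\ h \text{ and } \boldsymbol x\in[0,E]^k. \tag{1}$$
For each of the finitely many pairs $(i,h)$, the difference of the two sides is uniformly continuous in $(\eta,\boldsymbol x)\in[0,1]\times[0,E]^k$. At $\eta=0$ its minimum over $\boldsymbol x$ is positive, by monotonicity and compactness.

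### 4.1 Local Price Floors

Fix $\eta\in(0,1)$ satisfying (1) and $\eta E\le1$. The prices that respect the local floors form the closed convex cone

$$K=\big\{P\in\mathbb R^{nk}_+\;:\;p^j_h\ge\eta\,w^i(P)\ \text{ for all } i,\ j\in N(i) \text{ and } h\big\}.$$

For example, if the utilities are linear with coefficients in $[1,a]$, then $\eta=1/(1+akE)$ works on every graph. The exchange in (1) loses at most $\eta akE<1$ in utility and gains at least $1$.

### 4.2 Proof of the Existence Theorem

We first check that the floors admit uniform prices and exclude free goods.

**Lemma 1.** *(Positive Prices) The cone $K$ contains $\mathbf 1$. If $G$ is connected, every non-zero $P\in K$ has all its coordinates positive.*

*Proof.* The first claim holds because $\eta\,w^i(\mathbf 1)\le\eta E\le1$. For the second, if $\boldsymbol p^i\ne\boldsymbol 0$ then $w^i(P)>0$ by Assumption II, so the floors make every price in $N(i)$ positive. Repeating this along paths reaches every vertex. □

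Next comes the usual fixed point step, in the easy case where prices stay away from zero. The Appendix derives it from Kakutani's theorem.

**Lemma 2.** *(Price Player) Let $\Delta$ be a non-empty compact convex set of strictly positive price vectors. Then there are $P\in\Delta$ and plans optimal at $P$ whose excess demand satisfies $Q\cdot Z\le0$ for all $Q\in\Delta$.*

This lemma holds even when $\Delta$ is a single point, so market clearance has to come from the choice of $\Delta$.

*Proof of Theorem 1.* Different components of $G$ do not interact, so we may assume that $G$ is connected. By Lemma 1, we can apply Lemma 2 to $\Delta=\{P\in K:\mathbf 1\cdot P=1\}$. We obtain strictly positive prices $P\in K$ and optimal plans $X^i$. Since each element of $K$ is a non-negative multiple of an element of $\Delta$,

$$Q\cdot Z\le0\qquad\text{for all }Q\in K. \tag{2}$$

*The bundles are bounded.* With $Q=\mathbf 1$, inequality (2) reads $\sum_{i,h}x^i_h\le E$. Hence every $\boldsymbol x^i$ lies in $[0,E]^k$.

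*No floor binds.* Suppose that $p^j_h\le\eta\,w^i(P)$ for some $i$, $j\in N(i)$ and $h$. Then $i$ can afford $(1-\eta)X^i$ together with one unit of $h$ from $j$. By (1) she strictly prefers this to $X^i$, contradicting optimality. So all the inequalities defining $K$ are strict at $P$, and $P$ lies in the interior of $K$ in $\mathbb R^{nk}$.

*The markets clear.* For small $t>0$ we therefore have $P+tZ\in K$. By (2) and Fact 1,

$$0\ \ge\ (P+tZ)\cdot Z\ =\ t\,\|Z\|^2 .$$

Thus $Z=0$. □

## 5 Further Uses of the Floors

We close with two by-products of the argument.

**Bounds on Price Variation.** At any graphical equilibrium the bundles lie in $[0,E]^k$, so the exchange above shows that the floors hold there too. Thus $K$ discards no equilibria. With $e_-=\min_{i,h}e^i_h$, we get $p^j_h>\eta e_-\,p^i_{h'}$ for all $j\in N(i)$ and all goods $h,h'$. Since $\eta e_-\le1$, on a connected graph of diameter $D\ge1$ any two prices at an equilibrium differ by a factor of at most $(\eta e_-)^{-D}$. This controls individual prices, whereas the bound of Kakade et al. [2004] controls wealths, but unlike theirs it depends on the utilities.

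**Directed Trade.** The symmetry of the neighbor relation was used only to split $G$ into components within which every vertex reaches every other. The proof therefore applies unchanged to any strongly connected directed graph, with $N(i)$ consisting of $i$ and the sellers from whom she may buy. Strong connectivity conditions of this kind are studied by Maxfield [1997].

## 6 Appendix: Proof of Lemma 2

The theorem of Kakutani [1941] states the following. *Let $S$ be a non-empty compact convex subset of a Euclidean space, and let $F$ assign to each $s\in S$ a non-empty convex set $F(s)\subseteq S$. If the graph of $F$ is closed, then $s\in F(s)$ for some $s$.*

On $\Delta$, wealths are bounded and prices are bounded away from zero. So for each $i$ there is a compact box $B_i$ of plans containing every plan that she can afford at any $P\in\Delta$. Let $D_i(P)\subseteq B_i$ be her set of optimal plans at $P$. It is non-empty, because $u_i$ is continuous and the affordable plans form a non-empty compact set. It is convex by Fact 2.

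To see that $D_i$ has a closed graph, let $P_m\to P$ in $\Delta$ and $X_m\to X$, with $X_m\in D_i(P_m)$. Then $X$ is affordable at $P$. Let $Y$ be any plan affordable at $P$, and let $0<\theta<1$. Since $w^i(P)>0$, we have $P\cdot\theta Y<w^i(P)$. For large $m$ the plan $\theta Y$ is therefore affordable at $P_m$, and $u_i(X_m)\ge u_i(\theta Y)$. Letting $m\to\infty$ and then $\theta\to1$ gives $u_i(X)\ge u_i(Y)$, so $X\in D_i(P)$.

On $S=\Delta\times B_1\times\dots\times B_n$, define

$$F(P,X^1,\dots,X^n)=\Big(\operatorname*{arg\,max}_{Q\in\Delta}\,Q\cdot Z\Big)\times D_1(P)\times\dots\times D_n(P),$$

where $Z$ is the excess demand of $X^1,\dots,X^n$. The first factor is non-empty and convex. Its graph is closed, being defined by the weak inequalities $Q\cdot Z\ge Q'\cdot Z$ for $Q'\in\Delta$. Hence $F$ has a fixed point. There all plans are optimal at $P$, and by Fact 1, $Q\cdot Z\le P\cdot Z=0$ for every $Q\in\Delta$. □
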